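# Sharp Bounds for Deterministic Black-Box Methods That Decouple the Load Cases in Free Material Optimization

Claude

*Autonomous unpublished manuscript*

**Keywords.** structural optimization, material optimization, multiple loads, oracle complexity, semidefinite programming

**AMS subject classifications.** 74P05, 90C22, 90C25, 90C60

**Abstract**

Sequential convex programming solves free material optimization problems with $K$ loads without ever coupling the load cases in one linear system. We determine the worst-case price of this decoupling for deterministic methods. The material bounds are fixed, and the strain operator is an arbitrary injective matrix that is accessible only through a solver. Suppose the solver can minimize any strongly convex energy of up to $K-1$ displacement fields exactly. For fixed $K\ge2$, relative accuracy $\varepsilon$ on $m$ elements still takes $\Theta(\min\{m,\varepsilon^{-1/2}\})$ calls. This order is already attained with a single stiffness matrix. In contrast, $O(\sqrt m\log(m/\varepsilon))$ linear solves suffice when all $K$ fields are coupled. For the weighted problem with unrestricted $m$, and at most $K/2$ fields per call, the number of fields that must be computed is $\Theta(K\varepsilon^{-1/2})$, with constants independent of $K$.

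## 1 Introduction

Multiple-load free material optimization (FMO) is solved in two quite different ways. The dual approach of Ben-Tal, Kočvara, Nemirovski and Zowe [2] leads to a semidefinite program whose Newton systems contain all $K$ displacement fields at once. It is accurate, but its cost grows cubically with $K$. Stingl, Kočvara and Leugering [12] instead minimize a sequence of hyperbolic approximations of the compliances. Each approximation needs only $K$ ordinary solves with a stiffness matrix. However, their tables show 500 iterations for a precision of about $10^{-4}$, and they found that moving the asymptotes hardly helps.

Is this a weakness of the hyperbolic approximations, or is it the price of treating the load cases separately? One might hope for a compromise that couples a few load cases, or a few well-chosen combinations of them, and still converges like the dual method.

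We show that no deterministic black-box method achieves such a compromise. A method may choose any strongly convex energy of $r$ strain fields and receives the exact equilibrium. We call this a query of order $r$. One such query can solve a weighted $r$-load FMO problem to optimality. For fixed material bounds, with a positive lower bound, the results are as follows.

- For every fixed $r<K$, large $m$ and small $\varepsilon$, the number of queries needed is $\Theta(\min\{m,\varepsilon^{-1/2}\})$. Coupling $K-1$ load cases therefore gains at most a constant factor over coupling none. At $\varepsilon=m^{-2}$, no method beats reconstructing the whole structure by more than a constant factor.
- For $r=K$, $O(\sqrt m\log(m/\varepsilon))$ linear solves suffice. On a suitable family of instances, one linear solve of order $K$ replaces $\Omega(m)$ queries of order $K-1$.
- For the weighted problem with $r\le K/2$ and unrestricted $m$, the total number of fields needed is $\Theta(K\varepsilon^{-1/2})$, uniformly in $K$. In this sense the linear dependence on $K$ sought in [12] is optimal.

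The lower bounds are the main contribution. The general upper bounds apply standard methods [11, 13].

The closest complexity result for FMO that we know is the $O(\varepsilon^{-2})$ bound of Kočvara, Nesterov and Xia [7] for a subgradient method. Our proofs use the classical idea of hiding a chain of orthonormal vectors from the method [9, 10]. Lower bounds are known for matrix-vector products [5, 9] and for proximal steps on the summands of a finite sum [14]. They do not cover our queries, in which the method chooses the energy and thereby solves any single-load problem at once. Our arguments rest instead on the rank of the matrix formed by the $K$ stress or strain fields.

A related contrast appears in network flows. Reductions show that two-commodity problems are as hard as general linear systems and linear programs [6, 8]. Yet certain multicommodity problems with smooth objectives need only $O(\log(1/\varepsilon))$ rounds of single-commodity solves [3]. The reductions give no query bounds, and we know of no earlier separation between orders $K-1$ and $K$.

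Section 2 defines the problem and the queries. Section 3 develops the structures used in both lower bounds, which are proved in Sections 4 and 5. Section 6 gives the matching algorithms.

We write $\mathbb S^d$ for the symmetric $d\times d$ matrices, $\mathbf 1$ for a vector of ones and $\otimes$ for the Kronecker product. The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Euclidean or Frobenius inner product and norm.

## 2 Free material optimization with a black-box solver

The *material data* are fixed throughout. They consist of the order $d$ of the material matrices (3 in the plane, 6 in space), the number $nig$ of integration points per element, and numbers $0<d\underline\rho<v<\bar\rho$. We put

$$\delta:=\tfrac12\min\{v-d\underline\rho,\ \bar\rho-v\}.$$

The admissible designs on $m$ elements are

$$\mathcal E:=\Big\{E\in(\mathbb S^d)^m \;\Big|\; E_i\succeq\underline\rho I,\ \operatorname{Tr}E_i\le\bar\rho,\ \sum_i\operatorname{Tr}E_i\le mv\Big\}.$$

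Strains and stresses belong to $\mathbb H:=(\mathbb R^d)^{m\cdot nig}$, on which $E$ acts block-diagonally. An *instance* consists of an injective strain operator $B:\mathbb R^n\to\mathbb H$ and loads $f_1,\dots,f_K\in\mathbb R^n$, not all zero. With $A(E):=B^\top EB$, the compliances are

$$c_k(E)=f_k^\top A(E)^{-1}f_k=\min\{\langle E^{-1}\sigma,\sigma\rangle\mid B^\top\sigma=f_k\}.\tag{1}$$

The minimum is attained at the stress $EBA(E)^{-1}f_k$.

The *worst-case* problem minimizes $J=\max_kc_k$ over $\mathcal E$. The *weighted* problem minimizes $J=\sum_kc_k$, with the weights absorbed into the loads. These are problems (9) and (10) of [12]. The *error* of a design is $J(E)/J^*-1$, where $J^*$ is the optimal value. Statements refer to both problems unless one is named.

**Definition 2.1.** A *query of order $j$* consists of a strongly convex function $\Phi:\mathbb H^j\to\mathbb R$ and a matrix $b\in\mathbb R^{n\times j}$. The answer consists of

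- the minimizer $u\in\mathbb R^{n\times j}$ of $\Phi(Bu)-\langle b,u\rangle$,
- the strains $Bu$,
- stresses $s\in\partial\Phi(Bu)$ with $B^\top s=b$.

If $s$ is not unique, the solver may return any choice. The query is *linear* if $\Phi$ is quadratic.

**Definition 2.2.** A *method* knows the material data, $m$, $n$ and the loads. It chooses its queries deterministically from earlier answers and finally returns a design in $\mathcal E$. All other computation is free.

A finite element analysis is the query of order one with $\Phi(e)=\frac12\langle Ee,e\rangle$ and $b=f_k$. Its answer determines $c_k(E)$ and $\nabla c_k(E)$. Hence the algorithm of [12], with Armijo steps and any deterministic rule that computes the asymptotes from these answers, uses only queries of order one.

The energy may also be nonlinear and nonlocal. For example, the query with $\Phi(e)=\frac12\max_{E\in\mathcal E}\sum_{l\le j}\langle Ee_l,e_l\rangle$ returns the optimal fields of a weighted $j$-load problem.

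**Remark 2.3.** The operators $B$ constructed below do not come from a mesh. Some freedom of this kind is unavoidable, because a method that knows the mesh knows $B$ and needs no queries. The lower bounds concern guarantees that rest only on the algebraic form (1).

## 3 A family of chain structures

We now play the role of the solver and construct $B$ while the method is running.

Fix integers $2\le q\le K$ and $S\ge2$. Only the loads $F=(f_1,\dots,f_q)$ will be nonzero. Let $\nu_1,\dots,\nu_G\in\mathbb R^q$ be unit vectors. We require that the matrix $N$ with rows $\nu_g^\top$ has rank $q$ and columns of equal norm. Put

$$n:=(S+1)(G+q),\qquad M:=\lfloor m/G\rfloor,$$

and assume

$$M\ge\max\{4(n+S+2+qGS),\ v/\delta\}.\tag{A}$$

Label $GM$ of the elements by pairs $(i,g)$ with $i\le M$ and $g\le G$. We use only the first strain component at the first integration point of these elements. This identifies $\mathbb R^M\otimes\mathbb R^G$ with a subspace of $\mathbb H$, which will contain the range of $B$. When a stress is paired with such strains, we identify it with its projection onto this subspace. The *slices* of a stress $s$ are the $G$ vectors $(s_{ig})_{i\le M}$.

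A unit vector in $\mathbb R^M$ is *fresh* if it is orthogonal to $\mathbf 1$, to all fresh vectors chosen earlier, and to all slices of all stresses returned so far.

We maintain a subspace $\mathcal N\subset\mathbb R^n$ and an injective map $B:\mathcal N\to\mathbb H$. They are changed by two operations.

- An *extension* adds orthonormal vectors orthogonal to $\mathcal N$. Their images must be orthogonal to all stresses returned so far.
- A *modification* adds to $B$ a map that vanishes on all displacements returned so far. Its range must be orthogonal to all stresses returned so far.

An extension by one vector with image $\chi\otimes\mathbf 1$, where $\chi$ is fresh, is called *idle*. It preserves injectivity.

To answer a query of order $j$, we first make at most $j$ idle extensions so that the columns of $b$ lie in $\mathcal N$. We then minimize over $\mathcal N^j$. When the construction ends, further idle extensions make $\mathcal N=\mathbb R^n$.

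**Lemma 3.1.** *All answers given in this way are correct for the final operator $B$.*

*Proof.* At the time of the answer, $s\in\partial\Phi(Bu)$ and $\langle s_l,Bw\rangle=b_l^\top w$ for all $w\in\mathcal N$ and all columns $l$. For a vector $w$ added later, both sides vanish. A modification changes neither $Bu$ nor the left-hand side. Thus the optimality conditions hold on $\mathbb R^n$ at the end. $\square$

Both constructions have $S$ *stages*, and each stage returns at most $q$ stresses. A fresh vector $\xi_1$ is chosen at the start, and a fresh vector $\xi_{t+1}$ at the end of stage $t$. There are at most $n$ idle extensions. By (A), freshness therefore never imposes more than $M/4$ linear conditions.

The next lemma will keep the optimal design within its bounds. Its proof borrows the vertex and freezing arguments of discrepancy theory [1].

**Lemma 3.2.** *Let $z_1,\dots,z_{S+1}$ be vectors of norm at most $\Lambda$ in a Euclidean space, with $z_t$ known before $\xi_{t+1}$ is chosen. Then the $\xi_t$ can be chosen so that*

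$$\Big|\sum_{t=1}^{S+1}\xi_t(i)z_t\Big|\le3\Lambda\sqrt{S/M}\qquad(i=1,\dots,M).$$

*Proof.* Let $\zeta_t(i):=\sum_{l\le t}\xi_l(i)z_l$. For $0\le t\le S$, orthonormality gives $\sum_i|\zeta_t(i)|^2\le\Lambda^2S$. Hence at most $M/4$ indices satisfy $|\zeta_t(i)|>2\Lambda\sqrt{S/M}$. We require $\xi_{t+1}$ to vanish at these indices.

Together with freshness, this defines a subspace $Y$ of dimension at least $M/2$. A vertex of $Y\cap[-1,1]^M$ has at least $M/2$ coordinates equal to $\pm1$. Normalizing it gives $\xi_{t+1}$ with entries of modulus at most $\sqrt{2/M}$.

Thus $\zeta_t(i)$ changes only when its norm is at most $2\Lambda\sqrt{S/M}$, and then by at most $\Lambda\sqrt{2/M}\le\Lambda\sqrt{S/M}$. $\square$

Put $\rho:=\underline\rho+(v-d\underline\rho)m/(GM)$. For $x\in\mathbb R^{M\times G}$, let $E(x)$ be the design with $\operatorname{diag}(x_{ig},\underline\rho,\dots,\underline\rho)$ on element $(i,g)$ and $\underline\rho I$ on the unlabeled elements. By (A),

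$$\rho+(d-1)\underline\rho\le v+v/M\le v+\delta.$$

Hence $\rho\le\bar\rho$, and $E(x)$ is admissible whenever

$$|x_{ig}-\rho|\le\delta\ \text{ for all } i,g,\qquad\sum_{i,g}x_{ig}=\rho GM.\tag{2}$$

Conversely, every $E\in\mathcal E$ satisfies $\sum_{i,g}(E_{ig})_{11}\le\rho GM$.

For a design $E$, let $\Sigma\in\mathbb R^{MG\times q}$ contain its projected stresses under $f_1,\dots,f_q$. Define

$$\Sigma_t:=(\xi_t\otimes I_G)^\top\Sigma\in\mathbb R^{G\times q}.$$

A superscript $\perp$ means that every row belonging to the index $g$ is projected onto $\nu_g^\perp$.

**Lemma 3.3.** *Suppose that $\Omega_0\in\mathbb R^{n\times q}$ satisfies*

$$B\Omega_0=\mathbf 1\otimes N,\qquad\Omega_0^\top F=\rho MN^\top N.$$

*Suppose also that $A(E(x))\Omega_0=F$ for some $x$ satisfying (2). Then $E(x)$ is optimal, and the error of any $E\in\mathcal E$ is at least*

$$\frac1{\bar\rho^2GM}\sum_{t=1}^{S+1}|\Sigma_t^\perp|^2.$$

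*Proof.* For $k\le q$ we have $c_k(E(x))=\rho M(N^\top N)_{kk}=\rho GM/q$.

For any $E\in\mathcal E$, equilibrium gives $\sum_{i,g}\langle\nu_g,\Sigma_{ig}\rangle=\operatorname{Tr}(\Omega_0^\top F)=\rho GM$, where $\Sigma_{ig}$ is row $(i,g)$ of $\Sigma$. Since $\sigma^\top E_{ig}^{-1}\sigma\ge\sigma_1^2/(E_{ig})_{11}$, we get

$$\sum_kc_k(E)\ge\sum_{i,g}\frac{\langle\nu_g,\Sigma_{ig}\rangle^2+|\Sigma_{ig}^\perp|^2}{(E_{ig})_{11}}\ge\rho GM+\frac{|\Sigma^\perp|^2}{\bar\rho}.$$

The last step applies the Cauchy–Schwarz inequality to the first terms. Bessel's inequality gives $|\Sigma^\perp|^2\ge\sum_t|\Sigma_t^\perp|^2$, which settles the weighted problem. For the worst-case problem use $\max_kc_k\ge q^{-1}\sum_kc_k$. $\square$

## 4 A lower bound for methods that do not couple all load cases

**Theorem 4.1.** *Let $1\le r<K$. There are $c_1,C_1>0$, depending only on $r$ and the material data, with the following property. If $m\ge C_1(T+2)$, then every method that makes at most $T$ queries of order at most $r$ has error at least*

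$$\frac{c_1}{(T+2)^2}$$

*on some instance with $m$ elements.*

The proof needs a cell with $r+1$ outputs that can pass the load on through any prescribed combination of them. A query of order $r$ always leaves one combination untested, and we attach the next cell there.

Let $q:=r+1$. Take as $\nu_g$ the normalizations of the $G=\binom{q+2}3$ nonnegative integer vectors in $\mathbb R^q$ with coordinate sum 3. This set is invariant under permutations and contains the coordinate vectors, so $N$ has the properties required in Section 3.

Up to scaling, these points are the nodes of the cubic Lagrange element on a simplex. They are unisolvent for polynomials of degree at most three on that simplex [4]. Hence a cubic form vanishing at every $\nu_g$ is zero.

For a unit vector $a\in\mathbb R^q$, let $W_a\in\mathbb R^{G\times q}$ have rows $-(a^\top\nu_g)\nu_g^\top$.

**Lemma 4.2.** *There is $\Lambda$, depending only on $q$, such that for all unit vectors $a,a'\in\mathbb R^q$:*

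a) *The matrix $(\mathbf 1,W_a)$ has linearly independent columns.*

b) *Row $g$ of $W_a+\mathbf 1a^\top$ is orthogonal to $\nu_g$ and has norm at most one.*

c) *There is $z\in\mathbb R^G$ with $|z|\le\Lambda$ and*

$$N^\top z=a,\qquad W_a^\top\operatorname{diag}(z)N=-a'a'^\top.$$

*Proof.* a) Suppose $\gamma\mathbf 1+W_a\mu=0$. Then $Q(y):=\gamma|y|^2-(a^\top y)(\mu^\top y)$ vanishes at all $\nu_g$. So does the cubic form $y_1Q(y)$, and therefore $Q=0$. Taking $0\ne y\perp a$ gives $\gamma=0$, and then $\mu=0$.

b) This row is the projection of $a$ onto $\nu_g^\perp$.

c) Write $a'=\gamma a+\beta h$, where $h\perp a$ is a unit vector and $\gamma^2+\beta^2=1$. Writing tensor products by juxtaposition, define the symmetric tensor

$$\Theta:=\gamma^2aaa+\gamma\beta(aah+aha+haa)+\beta^2(ahh+hah+hha)-\gamma\beta\,hhh.$$

Its contraction with $a$ is $a'a'^\top$. Its trace over two indices is $a$. Moreover $|\Theta|^2=\gamma^2+3\beta^2\le3$.

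By unisolvence, the tensors $\nu_g\nu_g\nu_g$ span the symmetric tensors of order three. Hence $\Theta=\sum_gz_g\nu_g\nu_g\nu_g$ for some $z$ whose norm is bounded in terms of $q$ alone. The trace of this sum is $N^\top z$, and its contraction with $a$ is $-W_a^\top\operatorname{diag}(z)N$. $\square$

*Proof of Theorem 4.1.* Put $S:=T+2$. The right-hand side of (A) is at most a constant times $S$, so (A) holds for a suitable $C_1$. Let

$$0<\alpha\le\alpha_0:=\frac{\delta}{3\Lambda}\sqrt{M/S}.$$

*The start.* Let $(\Omega_0,\omega)$ consist of the first $q+1$ coordinate vectors of $\mathbb R^n$, and let $\mathcal N$ be their span. Fix a unit vector $a_0\in\mathbb R^q$ and set

$$B\Omega_0=\mathbf 1\otimes N,\qquad B\omega=\xi_1\otimes\mathbf 1,\qquad F=\rho M\Omega_0N^\top N+\alpha\,\omega a_0^\top.$$

Each query of the method takes one stage. When the method has returned its design $\hat E$, we ourselves use two more stages to analyze $\hat E$, first under $f_1,\dots,f_r$ and then under $f_q$. Any remaining stages contain no query.

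*Stage $t$* consists of four steps.

1. Extend $\mathcal N$ by $q$ vectors $\Omega_t$ with $B\Omega_t=\xi_t\otimes W_{a_{t-1}}$.
2. Answer the query as in Section 3. The answer $u$ has at most $q-1$ columns, so there is a unit vector $a_t\in\mathbb R^q$ with $a_t^\top\Omega_t^\top u=0$. If there is no query, take any unit vector.
3. Take $z_t$ from Lemma 4.2 c) for the pair $(a_{t-1},a_t)$. Choose $\xi_{t+1}$ by Lemma 3.2.
4. Add to $B$ the map $w\mapsto(a_t^\top\Omega_t^\top w)\,\xi_{t+1}\otimes\mathbf 1$, so that

$$B\Omega_t=\xi_t\otimes W_{a_{t-1}}+\xi_{t+1}\otimes\mathbf 1a_t^\top.\tag{3}$$

Step 1 is a valid extension, because no stress has been returned since $\xi_t$ was chosen. Step 4 is a valid modification. Indeed, earlier displacements are orthogonal to $\Omega_t$, the current ones are annihilated by the choice of $a_t$, and $\xi_{t+1}$ is fresh.

The map $B$ stays injective. For $l\le t$, the component of $Bw$ along $\xi_l$ has the form $W_{a_{l-1}}\Omega_l^\top w+\gamma_l\mathbf 1$, with $\gamma_1=\omega^\top w$. If $Bw=0$, Lemma 4.2 a) gives $\Omega_l^\top w=0$ and $\omega^\top w=0$. The components along $\mathbf 1$ and along the idle vectors then give $w=0$. By Lemma 3.1, all answers are correct for the final instance.

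*An optimal design.* Take $z_{S+1}$ from Lemma 4.2 c) for $(a_S,a_S)$, and put

$$x_{ig}:=\rho+\alpha\sum_{t=1}^{S+1}\xi_t(i)z_t(g).$$

Lemma 3.2 and $\xi_t\perp\mathbf 1$ give (2). Moreover,

$$P:=E(x)B\Omega_0=\rho\,\mathbf 1\otimes N+\alpha\sum_t\xi_t\otimes\operatorname{diag}(z_t)N.$$

Using (3) and Lemma 4.2 c), we obtain

$$(B\Omega_0)^\top P=\rho MN^\top N,\qquad(B\omega)^\top P=\alpha a_0^\top,$$

$$(B\Omega_t)^\top P=\alpha(-a_ta_t^\top+a_ta_t^\top)=0\qquad(1\le t\le S).$$

The images of the idle directions are orthogonal to $P$. Thus $A(E(x))\Omega_0=F$, and Lemma 3.3 applies.

*The returned design.* Let $\Sigma$ contain the stresses of $\hat E$. They were returned before $\xi_{S+1}$ was chosen, so $\Sigma_{S+1}=0$. Equilibrium gives

$$\mathbf 1^\top\Sigma_1=\alpha a_0^\top,\qquad W_{a_{t-1}}^\top\Sigma_t+a_t\mathbf 1^\top\Sigma_{t+1}=0\quad(1\le t\le S).$$

Multiply the first equation by $a_0$ and add the traces of the others. By Lemma 4.2 b),

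$$\alpha=\sum_{t=1}^S\langle W_{a_{t-1}}+\mathbf 1a_{t-1}^\top,\Sigma_t\rangle\le\sqrt{GS}\,\Big(\sum_t|\Sigma_t^\perp|^2\Big)^{1/2}.$$

By Lemma 3.3, the error of $\hat E$ is at least

$$\frac{\alpha^2}{\bar\rho^2G^2MS}.\tag{4}$$

Taking $\alpha=\alpha_0$ proves the theorem with $c_1=(\delta/(3\Lambda G\bar\rho))^2$. $\square$

**Remark 4.3.** The optimal value, the optimal displacements $\Omega_0$ and their strains are fixed before the first query. The theorem therefore holds even if the method is told all three.

## 5 The dependence on the number of load cases

Theorem 4.1 does not improve as loads are added. A second construction gives a bound that does, at the cost of needing more elements. We now count displacement fields, that is, the sum of the orders of all queries.

**Theorem 5.1.** *Let $K\ge6$ and $R\ge0$, and let $m$ be sufficiently large in terms of $K$, $R$ and the material data. Consider a method whose queries have order at most $K/2$ and total order at most $R$. On some instance with $m$ elements its error is at least*

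$$\frac{\delta^2}{288\,\bar\rho^2\,(4R/K+5)^2}.$$

Put $q:=K$ and $p:=\lfloor K/2\rfloor$. The proof rests on the following lemma about reducing a matrix to zero by steps of low rank.

**Lemma 5.2.** *For every $S\ge2$ there are unit vectors $\nu_1,\dots,\nu_G\in\mathbb R^K$ with $N^\top N=(G/K)I$ and the following property. If $X_1=N$, $X_{S+1}=0$ and $\operatorname{rank}(X_{t+1}-X_t)\le p$ for $1\le t\le S$, then*

$$\sum_t|X_t^\perp|^2\ge\frac G{32S}.$$

*Proof.* For orthogonal projectors $\Pi_1,\dots,\Pi_S$ of rank $K-p$, define on the unit sphere

$$\psi(\nu):=\Big(\sum_{t=1}^S|\Pi_t\nu|^{-2}\Big)^{-1},$$

with $\psi(\nu)=0$ if some $\Pi_t\nu$ vanishes.

For uniformly distributed $\nu$, the variable $|\Pi_t\nu|^2$ has the beta distribution with parameters $(K-p)/2$ and $p/2$. The mean of its reciprocal is $(K-2)/(K-p-2)\le4$. By Jensen's inequality, the mean of $\psi$ is at least $1/(4S)$.

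The value $\psi(\nu)$ is jointly continuous in $\nu$ and the projectors, so these functions form a compact set in the uniform norm. Approximating the uniform measure weakly by empirical measures therefore gives a finite list with

$$\frac1G\sum_g\psi(\nu_g)\ge\frac1{8S}\quad\text{for all }\Pi_1,\dots,\Pi_S.\tag{5}$$

Replace the list by its images under all signed coordinate permutations, counted with multiplicity. This preserves (5) and gives $N^\top N=(G/K)I$.

Given the $X_t$, choose $\Pi_t$ to annihilate the rows of $X_{t+1}-X_t$. Fix $g$ and write row $g$ of $X_t$ as $\gamma_t\nu_g+y_t$ with $y_t\perp\nu_g$. Then $\gamma_1=1$, $\gamma_{S+1}=0$ and

$$|\gamma_{t+1}-\gamma_t|\,|\Pi_t\nu_g|\le|y_t|+|y_{t+1}|.$$

If $\psi(\nu_g)>0$, the Cauchy–Schwarz inequality gives

$$1\le\Big(\sum_t|\gamma_{t+1}-\gamma_t|\Big)^2\le\frac4{\psi(\nu_g)}\sum_t|y_t|^2.$$

Thus $\sum_t|y_t|^2\ge\psi(\nu_g)/4$ for every $g$. Summing over $g$ and using (5) proves the lemma. $\square$

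*Proof of Theorem 5.1.* Put $S:=\lfloor4R/K\rfloor+5$. Take $N$ from Lemma 5.2, and let $m$ be large enough for (A). Put $\alpha:=\frac\delta3\sqrt{M/S}$. The $\xi_t$ are chosen by Lemma 3.2 with the scalars $z_t=1$.

Start with orthonormal vectors $(\Omega_0,\Omega')$, where $\Omega_0$ has $K$ columns and $\Omega'$ has $G$ columns. Set

$$B\Omega_0=\mathbf 1\otimes N,\qquad B\Omega'=\xi_1\otimes I_G,\qquad F=\rho M\Omega_0N^\top N+\alpha\,\Omega'N.$$

After the queries of the method, we append $K$ queries of order one that analyze its design $\hat E$. A stage ends when the next query would raise its total order above $p$. Two consecutive stages then have total order greater than $K/2$. Hence at most $4(R+K)/K+1$ stages are used, and we add empty stages to reach $S$.

At the end of stage $t$, consider the vectors $(\xi_t\otimes I_G)^\top s$ for the at most $p$ stresses $s$ returned in that stage. Choose $Q_t\in\mathbb R^{G\times(G-p)}$ with orthonormal columns orthogonal to them. Then choose $\xi_{t+1}$ and extend by $G-p$ vectors $\Omega_t$ with

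$$B\Omega_t=(\xi_{t+1}-\xi_t)\otimes Q_t.$$

These images are orthogonal to the stresses of stage $t$, by the choice of $Q_t$ and the freshness of $\xi_{t+1}$. They are orthogonal to earlier stresses by freshness. The term in $\xi_{t+1}$ preserves injectivity. Each stage adds at most $G$ dimensions, so $n$ is large enough.

The numbers $x_{ig}:=\rho+\alpha\sum_{t=1}^{S+1}\xi_t(i)$ satisfy (2), and

$$E(x)B\Omega_0=\Big(\rho\mathbf 1+\alpha\sum_t\xi_t\Big)\otimes N.$$

Pairing this with $B\Omega_0$, $B\Omega'$, the $B\Omega_t$ and the idle images gives $\rho MN^\top N$, $\alpha N$, zero and zero, respectively. Hence $A(E(x))\Omega_0=F$, and Lemma 3.3 applies.

The stresses of $\hat E$ satisfy $\Sigma_1=\alpha N$ and $Q_t^\top(\Sigma_{t+1}-\Sigma_t)=0$ by equilibrium. They satisfy $\Sigma_{S+1}=0$ by freshness. Thus Lemma 5.2 applies to $X_t=\Sigma_t/\alpha$. By Lemma 3.3 the error is at least

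$$\frac{\alpha^2}{32\bar\rho^2MS}=\frac{\delta^2}{288\bar\rho^2S^2}.\qquad\square$$

## 6 Matching algorithms

### 6.1 Separate load cases

**Proposition 6.1.** *For every $j\ge1$, a total of $Kj$ linear queries of order one, all with the matrix $B^\top B$, gives error at most*

$$\frac{8\bar\rho}{\underline\rho\,(j+1)^2}$$

*for the weighted problem, and at most $K$ times this for the worst-case problem. Moreover, $d\cdot nig\cdot m$ such queries suffice for an exact solution.*

*Proof.* The queries with $\Phi(e)=\frac12|e|^2$ and the coordinate vectors as right-hand sides return a basis of $\mathbb R^n$ and its image. They determine $B$. Since $n\le\dim\mathbb H$, the last assertion follows.

For the first assertion put $\lambda:=\underline\rho/2$ and

$$\varphi_k(\tau):=\lambda^{-1}\operatorname{dist}\big(\tau,\{\sigma\mid B^\top\sigma=f_k\}\big)^2.$$

The query with $\Phi(e)=\frac12|e+\tau|^2$ and $b=f_k$ returns the projection of $\tau$ onto this affine space. It therefore gives $\varphi_k(\tau)$ and $\nabla\varphi_k(\tau)$.

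By (1),

$$c_k(E)=\min_\tau\ \langle(E-\lambda I)^{-1}\tau,\tau\rangle+\varphi_k(\tau).\tag{6}$$

The minimizer is $(I-\lambda E^{-1})\sigma_k$, where $\sigma_k$ is the stress. Its squared norm is at most $\bar\rho\,c_k(E)$.

For $y=(E,\tau_1,\dots,\tau_K)\in\mathcal E\times\mathbb H^K$, let $\Psi(y)$ be the sum or the maximum of the $K$ expressions minimized in (6). Then $J(E)\le\Psi(y)$ and $\min\Psi=J^*$. Let $\ell(y;\bar y)$ arise from $\Psi$ by linearizing each $\varphi_k$ at $\bar y$. This function is convex in $y$. With the seminorm $\|y\|^2:=\sum_k|\tau_k|^2$, it satisfies

$$\ell(y;\bar y)\le\Psi(y)\le\ell(y;\bar y)+\lambda^{-1}\|y-\bar y\|^2.$$

We use Nesterov's acceleration in the form given in [13]. Start from $y^0=w^0$ with all $\tau_k=0$. With $\theta_l:=2/(l+2)$, put

$$\bar y^l=(1-\theta_l)y^l+\theta_lw^l,$$

$$w^{l+1}\in\operatorname*{argmin}_w\ \ell(w;\bar y^l)+\theta_l\lambda^{-1}\|w-w^l\|^2,$$

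$$y^{l+1}=(1-\theta_l)y^l+\theta_lw^{l+1}.$$

Let $y^*$ minimize $\Psi$. Convexity and the optimality of $w^{l+1}$ give

$$\Psi(y^{l+1})-J^*\le(1-\theta_l)\big(\Psi(y^l)-J^*\big)+\frac{\theta_l^2}\lambda\big(\|y^*-w^l\|^2-\|y^*-w^{l+1}\|^2\big).$$

Divide by $\theta_l^2$ and sum, using $\theta_0=1$ and $(1-\theta_{l+1})/\theta_{l+1}^2\le1/\theta_l^2$. This yields

$$\Psi(y^j)-J^*\le\frac{4\|y^*\|^2}{\lambda(j+1)^2}.$$

We may take $y^*$ to consist of an optimal design $E^*$ and the minimizers in (6). Then $\|y^*\|^2\le\bar\rho\sum_kc_k(E^*)$, and the bounds follow. $\square$

**Corollary 6.2.**

a) *Fix $1\le r<K$. For all large $m$ and small $\varepsilon$, the least number of queries of order at most $r$ that guarantees error at most $\varepsilon$ is $\Theta(\min\{m,\varepsilon^{-1/2}\})$. The constants depend on $K$ and the material data.*

b) *Consider the weighted problem with $K\ge2$ and queries of order at most $K/2$. For small $\varepsilon$, the least total order that guarantees error at most $\varepsilon$ for every $m$ is $\Theta(K\varepsilon^{-1/2})$. The constants, and the range of $\varepsilon$, depend only on the material data.*

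*Proof.* Proposition 6.1 gives the upper bounds. Theorem 4.1 gives the lower bound in a). It also gives the one in b) for $K\le5$, on taking $r=K-1$. Theorem 5.1 covers $K\ge6$. $\square$

### 6.2 Fully coupled load cases

The next statement expresses the known efficiency of interior-point methods (compare [2]) in terms of queries.

**Proposition 6.3.** *For fixed $K\ge1$ and $0<\varepsilon<1$, error at most $\varepsilon$ is attained with $O(\sqrt m\log(2m/\varepsilon))$ linear queries of order $K$.*

*Proof.* We use the following result [11, Section 2.4]. Let a bounded convex set have a self-concordant barrier with parameter $\vartheta$. Let $y^0$ be an interior point such that $y^0+\gamma(y^0-y)$ is feasible for all feasible $y$, where $0<\gamma\le1$. Then $O(\sqrt\vartheta\log(\vartheta/(\gamma\varepsilon')))$ Newton steps minimize a linear function up to $\varepsilon'$ times its range on the set.

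One query gives the least-norm stresses $\sigma_k^0$. Scale the loads so that $\max_k|\sigma_k^0|=1$. Then $J^*\ge1/\bar\rho$.

We minimize $t$ subject to $E\in\mathcal E$, the equations $B^\top\sigma_k=f_k$, and

$$\begin{pmatrix}E_i&\sigma_{kil}\\\sigma_{kil}^\top&\theta_{kil}\end{pmatrix}\succeq0,\qquad\sum_{i,l}\theta_{kil}\le t\le\bar t:=K(1/\underline\rho+1)+2.$$

Here $l$ runs over the integration points. For the weighted problem the sum also runs over $k$. The optimal value is $J^*$, and the logarithmic barrier has $\vartheta=O(m)$.

With $\rho_0:=(\underline\rho+v/d)/2$, start from

$$E_i=\rho_0I,\qquad\sigma=\sigma^0,\qquad\theta_{kil}=\frac{|\sigma^0_{kil}|^2}{\rho_0}+\frac1{m\cdot nig},\qquad t=\bar t-1.$$

Divide the resource constraint by $m$. Then every slack matrix has norm $O(1)$ on the feasible set. At the start its determinant, and hence its smallest eigenvalue, is $\Omega(1/m)$. Thus we may take $\gamma=\Omega(1/m)$ and $\varepsilon'=\varepsilon/(1+\bar\rho\bar t)$.

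After eliminating all variables except the stresses, a Newton step minimizes a known positive definite quadratic $Q(\Delta\sigma)$ subject to $B^\top\Delta\sigma=0$. Its solution is the stress returned by the query with $b=0$ and $\Phi$ the convex conjugate of $Q$. $\square$

In particular, single-load problems need only $O(\sqrt m\log(2m/\varepsilon))$ linear queries of order one. By Theorem 4.1, a second load raises this to $\Omega(m)$ at $\varepsilon=m^{-2}$. On a restricted family the separation is even larger.

**Proposition 6.4.** *Fix $K\ge2$. There is $c>0$ such that for every large $m$ there is a family of instances with $m$ elements and the following properties.*

a) *Every method with at most $cm$ queries of order at most $K-1$ has error at least $cm^{-3}$ on some member of the family.*

b) *For every $\varepsilon>0$, one linear query of order $K$ gives error at most $\varepsilon$ on all members.*

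*Proof.* Take all instances that the proof of Theorem 4.1 can produce with $r=K-1$, $S=\lfloor m/C_1\rfloor$, a fixed $a_0$, and $\alpha=\delta/(3\Lambda\sqrt S)$. Part a) follows from (4).

For b), write the optimal $x$ as $\rho+y^*$. Then $|y^*|\le\alpha\Lambda\sqrt{S+1}\le\delta$, and the stresses with rows $y^*_{ig}\nu_g^\top$ balance $b:=\alpha\,\omega a_0^\top$. For $\eta>0$, query this $b$ with the elementwise energy

$$\Phi(e)=\frac12\sum_{i,g}\langle\nu_g,e_{ig}\rangle^2+\frac\eta2|e|^2.$$

Let $e=Bu$ be the answer, and put $y_{ig}:=\langle\nu_g,e_{ig}\rangle$.

Testing equilibrium with $u$ gives $|y|^2+\eta|e|^2=\langle y^*,y\rangle$. Hence $|y|\le\delta$ and $\eta|e|^2\le\delta^2$. Testing with $\Omega_0$ gives $(1+\eta)\sum y_{ig}=0$. By (2), the design $E:=E(\rho+y)$ is admissible.

Moreover, $A(E)\Omega_0=F-\eta B^\top e$. Let $w_k$ be column $k$ of $\Omega_0$. Since $BA(E)^{-1}B^\top\preceq\underline\rho^{-1}I$,

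$$c_k(E)\le f_k^\top w_k+\eta\langle Bw_k,e_k\rangle+\frac{\eta^2|e_k|^2}{\underline\rho}\le\frac{\rho GM}K+\delta\sqrt{\eta m}+\frac{\delta^2\eta}{\underline\rho}.$$

The first term is the compliance of the optimal design, so a sufficiently small $\eta$ proves b). $\square$

## 7 Conclusion and Outlook

In the deterministic black-box model, the worst-case rate of interior-point methods requires coupling all load cases. No choice of asymptotes, separable approximation or line search in the method of [12] can guarantee an error of smaller order than $j^{-2}$ after $j$ analyses of all loads, uniformly in $m$. Exact solvers for $K-1$ loads do not change this order.

Three questions remain open. First, our constructions adapt to the queries, so they do not cover randomized methods such as load sampling [15]. Second, for the worst-case problem with unrestricted $m$, the factor in front of $\varepsilon^{-1/2}$ is only located between $K$ and $K^{3/2}$. Third, our bounds leave room for faster methods that exploit the geometry of an actual mesh.
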